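# A short proof of strong uniform consistency of the conditional hazard estimator in the single functional index model under left truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel estimators of the conditional distribution, density and hazard function of a left-truncated response, given a single index of a Hilbert-valued covariate. We give one short proof of the pointwise and uniform almost complete rates stated by Mekkaoui, Bouchentouf and Rabhi, under small-ball, Hölder and entropy assumptions. The only results quoted are the inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz. The entropy of the set of covariate values disappears from the rate. We also delete one of the original hypotheses, which contradicts the others. For an infinite set of indices we then need a tail condition on the covariate (boundedness suffices) and a local bound on the densities of its projections. Two examples show that neither can be omitted.

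*2020 Mathematics Subject Classification.* 62G05, 62G20, 62R10.

*Keywords.* Almost complete convergence, bracketing, conditional hazard function, functional single index, Lynden-Bell estimator, truncated data.

## 1. Introduction

In functional data analysis, the accuracy of a kernel estimator depends on the probability of small balls around the curve of interest; see Ferraty and Vieu [6]. Ferraty *et al.* [4] obtained rates that are uniform over a set of curves by covering the set with finitely many balls. Their method remains in use, for instance in Matsuoka and Torrent [13].

For the single functional index model of Ferraty *et al.* [5], uniform rates under censoring were given by Belabbaci *et al.* [1] for the hazard function and by Kadiri *et al.* [10] for the density. Helal and Ould-Saïd [9] studied conditional quantiles with functional covariates under left truncation. The result that concerns us is due to Mekkaoui, Bouchentouf and Rabhi [14, Theorem 4.3 and Proposition 4.1], and we know of no proof of it other than theirs. They split the error into six terms, split the fluctuations of the numerator and denominator into seven and five further terms, and treat the distribution and the density in turn. They also quote almost sure rates for the estimators of the truncation law and of the truncation probability.

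In this paper we avoid these decompositions by working with relative errors. Each estimator is a ratio of two sums of nonnegative terms, and one deviation bound covers all the sums at once. Estimating the truncation law merely multiplies each sum by a factor close to one. The truncation probability is never estimated, and the pointwise theorem is a special case of the uniform one.

The uniform statement of [14] needs a repair, because its printed hypotheses cannot all hold (Remark 4.7). We delete the offending bandwidth restriction and prove the stated rates, reading the definitions and hypotheses as explained in Section 2 and Remark 3.1. For finitely many indices nothing more is needed. For infinitely many, the statement would now be false, so we add assumption (H8) below. It follows from the assumptions of [14] when the covariate takes its values in the set over which the supremum is taken.

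The tools are classical. Bracketing goes back to Blum and DeHardt (see [17, Section 2.4]), and the use of kernels of bounded variation to Nadaraya [15]. Härdle *et al.* [8] combined monotonicity with exponential bounds for conditional functionals. Treating kernel sums as one class of functions is the approach of Einmahl and Mason [3], which Maillot and Viallon [11] applied to inverse probability weights. Relative deviation bounds for Vapnik–Chervonenkis classes can be found in Portier [16], and the integral equation for product-limit estimators in Gill and Johansen [7].

Section 2 defines the estimators. Sections 3 and 4 contain the pointwise and uniform results, which are reduced to three lemmas. Section 5 gives the two examples and is not used in the proofs. The lemmas are proved in Section 6.

## 2. Model, notations and estimators

Let $\mathcal H$ be a separable real Hilbert space. Let $(X,Y)$ take values in $\mathcal H\times\mathbb R$, and let $T$ be a real variable independent of $(X,Y)$. Write $F$ and $G$ for the distribution functions of $Y$ and $T$, and $a_F,b_F,a_G,b_G$ for the endpoints of their supports. As in [14], we assume
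$$0=a_G<a_F,\qquad b_G<b_F .$$
Thus $G(Y)\ge G(a_F)>0$ and $\mu:=\mathbb P(Y\ge T)>0$.

The observations $(X_i,Y_i,T_i)$, $1\le i\le n$, are independent and have the law of $(X,Y,T)$ given $Y\ge T$. Expectation under this law is denoted by $\mathbb E^*$. For a bounded function $\psi$ of $(X,Y)$, independence gives
$$\mathbb E^*\psi=\mu^{-1}\,\mathbb E[G(Y)\psi]. \tag{1}$$
We also put $P_n\psi=n^{-1}\sum_i\psi(X_i,Y_i)$.

The Lynden-Bell estimator of $G$ is
$$G_n(y)=\prod_{t>y}\Big(1-\frac{m_n(t)}{R_n(t)}\Big),\qquad m_n(t)=\frac1n\sum_i\mathbf 1_{\{T_i=t\}},\quad R_n(t)=\frac1n\sum_i\mathbf 1_{\{T_i\le t\le Y_i\}},$$
where $t$ runs over the distinct values of the $T_i$.

For $\theta\in\mathcal H$, let $d_\theta(x,x')=|\langle x-x',\theta\rangle|$ and $\phi_{\theta,x}(r)=\mathbb P(0<d_\theta(x,X)<r)$. Given $\langle X,\theta\rangle=\langle x,\theta\rangle$, the response has distribution function $F(\theta,y,x)=F^{(0)}(\theta,y,x)$, density $f(\theta,y,x)=F^{(1)}(\theta,y,x)$ and hazard function $h=f/(1-F)$. For kernels $K,H$ and bandwidths $h_K,h_H\to0$, the estimators are
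$$\widehat F^{(j)}(\theta,y,x)=\frac{\sum_i G_n(Y_i)^{-1}K\big(d_\theta(x,X_i)/h_K\big)\,H^{(j)}\big((y-Y_i)/h_H\big)}{h_H^{\,j}\sum_i G_n(Y_i)^{-1}K\big(d_\theta(x,X_i)/h_K\big)},\qquad j=0,1, \tag{2}$$
together with $\widehat F=\widehat F^{(0)}$, $\widehat f=\widehat F^{(1)}$ and $\widehat h=\widehat f/(1-\widehat F)$.

We have corrected two misprints of [14]: a spurious "$1-$" before the product defining $G_n$, and a missing absolute value in the argument of $K$. We have also written $G_n$ in the standard form that allows ties.

The notation $Z_n=O(u_n)+O_{a.co.}(v_n)$ means that, for some constant $C$, the variable $Z_n$ is well defined and satisfies $|Z_n|\le C(u_n+v_n)$ outside events whose probabilities are summable. Throughout, $n$ is large. The positive constants $c,C$, and those implied by $O(\cdot)$, are nonrandom and do not depend on $n,\theta,y,x$.

## 3. Main results and assumptions

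Let $S_{\mathbb R}\subset\mathbb R$ be compact and $S_{\mathcal H}\subset\mathcal H$ bounded. Let $\Theta_{\mathcal H}\subset\mathcal H$ be bounded away from $0$, as it is under the identifiability normalization of [5], which sets one coordinate of $\theta$ equal to $1$. The following assumptions concern all $(\theta,y,x)\in\Theta_{\mathcal H}\times S_{\mathbb R}\times S_{\mathcal H}$.

**(H1)** There is a function $\phi$ such that $\phi_{\theta,x}(h_K)\ge c\,\phi(h_K)>0$.

**(H2)** There are $a,b,\rho>0$ such that, for $j=0,1$, $y'\in\mathbb R$ and $\|x'-x\|\le\rho$,
$$|F^{(j)}(\theta,y',x')-F^{(j)}(\theta,y,x)|\le C\big(\|x'-x\|^a+|y'-y|^b\big).$$

**(H3)** $K$ has bounded variation, vanishes outside $[0,1]$, and satisfies $K\ge c$ on $[0,1]$.

**(H4)** $H$ is a distribution function with a bounded Lipschitz density $H'$, and $\int|z|^bH'(z)\,dz<\infty$.

**(H5)** $\log n=o\big(nh_H\phi(h_K)\big)$.

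**(H6)** $F(\theta,y,x)\le1-\beta$ for some $\beta>0$.

**Remark 3.1.** Assumptions (H1) and (H3)–(H5) are implied by their counterparts in [14]. Assumption (H2) is the Hölder condition of [14], with a uniform constant, in the form in which it is used there: it is printed for two points of the parameter set, but applied with $(y',x')=(y-zh_H,X_1)$, $z\in\mathbb R$. Assumption (H6) is condition (A7) of [14]. As there, it is needed only to pass to the hazard function.

### 3.1. Pointwise almost complete convergence

Here $\Theta_{\mathcal H}=\{\theta\}$, $S_{\mathcal H}=\{x\}$ and $\phi=\phi_{\theta,x}$.

**Proposition 3.2.** *Under (H1)–(H6),*
$$\sup_{y\in S_{\mathbb R}}|\widehat h(\theta,y,x)-h(\theta,y,x)|=O(h_K^a+h_H^b)+O_{a.co.}\bigg(\sqrt{\frac{\log n}{nh_H\phi_{\theta,x}(h_K)}}\bigg).$$

**Theorem 3.3.** *Under (H1)–(H5), for $j=0,1$,*
$$\sup_{y\in S_{\mathbb R}}|\widehat F^{(j)}(\theta,y,x)-F^{(j)}(\theta,y,x)|=O(h_K^a+h_H^b)+O_{a.co.}\bigg(\sqrt{\frac{\log n}{nh_H^{\,j}\phi_{\theta,x}(h_K)}}\bigg).$$

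*Proof of both statements.* Take $d_n^\Theta=1$ and $r_n=0$ in Proposition 4.1 and Theorem 4.2 below. □

## 4. Uniform almost complete convergence

Uniformity in $\theta$ requires two more assumptions.

**(H7)** $\Theta_{\mathcal H}$ is covered by $d_n^\Theta$ closed balls of radius $r_n=O(\log n/n)$ with centres in $\Theta_{\mathcal H}$, and $\log d_n^\Theta=o\big(nh_H\phi(h_K)\big)$.

**(H8)** Either $\Theta_{\mathcal H}$ is finite and $r_n=0$, or both of the following hold:

- (i) $\mathbb P\big(r_n\|X\|>C\log n/n\big)=O(\log n/n)$ for some $C$;
- (ii) for some $\rho>0$, the variables $\langle x-X,\theta\rangle$, with $x\in S_{\mathcal H}$ and $\theta\in\Theta_{\mathcal H}$, have uniformly bounded densities on $[-\rho,\rho]$.

The centres of any cover can be moved into $\Theta_{\mathcal H}$ by doubling the radius. Condition (i) holds whenever $X$ is bounded. Put
$$L_n=\log n+\log d_n^\Theta,\qquad \lambda=\frac{L_n}{n},\qquad \varepsilon_j=\sqrt{\frac{L_n}{nh_H^{\,j}\phi(h_K)}}\quad(j=0,1).$$
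By (H5) and (H7), $\varepsilon_0\le\varepsilon_1\to0$. By (H1), $\phi(h_K)\le C$, so that $\sqrt{\log n/n}=O(\varepsilon_0)$ and $nh_H\to\infty$.

**Proposition 4.1.** *Under (H1)–(H8),*
$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\widehat h(\theta,y,x)-h(\theta,y,x)|=O(h_K^a+h_H^b)+O_{a.co.}(\varepsilon_1).$$

*Proof.* We have
$$\widehat h-h=\frac{(\widehat f-f)+h\,(\widehat F-F)}{1-\widehat F}.$$
The function $h$ is bounded, by (H6) and Lemma 4.3. When the bounds of Theorem 4.2 hold, the denominator is at least $\beta/2$ and the numerator has the required order. □

**Theorem 4.2.** *Under (H1)–(H5), (H7) and (H8), for $j=0,1$,*
$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\widehat F^{(j)}(\theta,y,x)-F^{(j)}(\theta,y,x)|=O(h_K^a+h_H^b)+O_{a.co.}(\varepsilon_j).$$

*Proof.* To each $(\theta,y,x)$ attach the nonnegative functions
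$$w=\frac{\mu}{G(Y)}K\Big(\frac{d_\theta(x,X)}{h_K}\Big),\qquad w_j=w\,H^{(j)}\Big(\frac{y-Y}{h_H}\Big).$$
By (1), (H1) and (H3),
$$p:=\mathbb E^*w=\mathbb E\,K\big(d_\theta(x,X)/h_K\big)\ge c\,\phi(h_K),$$
so $\lambda/(p\,h_H^{\,j})=O(\varepsilon_j^2)$. Work outside the exceptional events of Lemmas 4.4 and 4.5 below. Lemmas 4.3 and 4.4 give
$$\frac{P_nw}{p}=1+O(\varepsilon_0),\qquad \frac{P_nw_j}{p\,h_H^{\,j}}=F^{(j)}+O(h_K^a+h_H^b+\varepsilon_j).$$
The sums in (2) have nonnegative terms. By Lemma 4.5, replacing $G_n$ by $G$ therefore multiplies each sum by $1+O(\varepsilon_0)$. Since $F^{(j)}$ is bounded,
$$\widehat F^{(j)}=\big(1+O(\varepsilon_0)\big)\frac{P_nw_j}{h_H^{\,j}\,P_nw}=F^{(j)}+O(h_K^a+h_H^b+\varepsilon_j).\qquad\square$$

The three lemmas hold under the assumptions of Theorem 4.2.

**Lemma 4.3.** *Uniformly in $(\theta,y,x)$, we have $f(\theta,y,x)\le C$ and*
$$\mathbb E^*w_j=p\,h_H^{\,j}\big(F^{(j)}(\theta,y,x)+O(h_K^a+h_H^b)\big),\qquad j=0,1.$$

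**Lemma 4.4.** *Outside an event of probability $O(n^{-2})$, for all $(\theta,y,x)$ and all $\psi\in\{w,w_0,w_1\}$,*
$$|P_n\psi-\mathbb E^*\psi|\le C\big(\sqrt{\lambda\,\mathbb E^*|\psi|}+\lambda\big). \tag{3}$$

**Lemma 4.5.** *Outside an event of probability $O(n^{-2})$,*
$$\sup_{y\ge a_F}\Big|\frac{G_n(y)}{G(y)}-1\Big|\le C\sqrt{\frac{\log n}{n}}.$$

We now recover the rates in the form given in [14]. There $S_{\mathcal H}$ is also covered, by $d_n^S$ balls of radius $r_n$. With $D_n=d_n^Sd_n^\Theta$, conditions (U5)(i)–(ii) of [14] include
$$\log D_n<\frac{nh_H\phi(h_K)}{\log n},\qquad \sum_n n^{(3\gamma+1)/2}D_n^{1-\kappa}<\infty\quad\text{for some }\gamma>0,\ \kappa>1. \tag{4}$$

**Corollary 4.6.** *In Proposition 4.1 and Theorem 4.2, assume (4) in place of (H5) and of the bound on $\log d_n^\Theta$ in (H7). Then their conclusions hold with $\log d_n^S+\log d_n^\Theta$ in place of $L_n$.*

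*Proof.* The terms of the series tend to zero, so $\log n=O(\log D_n)$. Hence $L_n=O(\log D_n)$, which is $o(nh_H\phi(h_K))$ by the first part of (4). □

These are the conclusions of Proposition 4.1 and Theorem 4.3 of [14]. For a fixed index, $d_n^\Theta=1$ and (H8) is automatic, which gives Corollaries 4.2 and 4.8 of [14].

**Remark 4.7.** The last proof shows that (4) forces $nh_H\phi(h_K)\ge c(\log n)^2$. Condition (U4)(iii) of [14] requires $n\phi(h_K)=O((\log n)^2)$. Together they give $h_H\ge c$, whereas $h_H\to0$. The printed uniform theorem is therefore vacuously true. Corollary 4.6 does not assume (U4)(iii).

**Remark 4.8.** If $X\in S_{\mathcal H}$ almost surely, (H8) follows from the assumptions of [14]. Part (i) holds because $X$ is bounded. For (ii), conditions (A1) and (U1) of [14] give $0<\phi_{\theta,x}(r)\le Cr$ for all $r>0$. An interval of length $\ell>0$ that is charged by $\langle X,\theta\rangle$ contains a point $\langle x,\theta\rangle$ with $x\in S_{\mathcal H}$. Since $\phi_{\theta,x}(\ell)>0$, a second point of this form lies within distance $\ell$ of the first. The punctured neighbourhoods of radius $3\ell$ of these two points cover the interval, so its probability is $O(\ell)$.

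## 5. Two counterexamples

We show that neither part of (H8) can be omitted. Let $(e_k)_{k\ge0}$ be orthonormal, put $\theta_k=e_0+2^{-k}e_k$ for $k\ge1$, and take
$$\Theta_{\mathcal H}=\{e_0,\theta_1,\theta_2,\dots\},\qquad S_{\mathcal H}=\{0\},\qquad S_{\mathbb R}=\{3/2\}.$$
Let $X,Y,T$ be independent, with $Y$ uniform on $[1,2]$ and $T$ uniform on $[0,1/2]$. Let $K=\mathbf 1_{[0,1]}$ and let $H$ be the standard normal distribution function. Choose
$$h_K=2^{-\lfloor(\log_2n)/2\rfloor},\quad h_H=\frac{6(\log n)^2}{\sqrt n},\quad \phi(r)=\frac r{1+r},\quad r_n=\frac{\log n}n,\quad d_n^S=d_n^\Theta=n.$$
In both examples $\phi_{\theta,x}(r)\asymp\phi(r)$ uniformly. Thus (H1)–(H7) hold. So do all the hypotheses of [14, Theorem 4.3] except (U4)(iii). (The Lipschitz condition on $K$ in [14] must be read on $[0,1]$, since its condition (A3) forces a jump at $1$.)

Here $F(\theta,3/2,0)=1/2$ and $G_n(Y_i)=1$. The estimator $\widehat F(\theta,3/2,0)$ is the average of $H_i=H((3/2-Y_i)/h_H)$ over the window $\{i:|\langle X_i,\theta\rangle|\le h_K\}$. Call $i$ *low* if $Y_i\le3/2$. Then $\mathbb EH_i=1/2$ and $\mathbb E[(1-H_i)\mathbf 1_{\{i\text{ low}\}}]=O(h_H)$.

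**Example 5.1** (only (H8)(ii) fails). Let $\mathbb P(W=2^{-m})=2^{-m}$ for $m\ge1$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of $W$, and set
$$X=W\Big(e_0+\sum_{k\ge1}2^{-k}\xi_ke_k\Big).$$
Then $X$ is bounded and $\langle X,\theta_k\rangle=W(1+4^{-k}\xi_k)$.

Almost surely there is a $k$ such that, among $i\le n$, we have $\xi_{ik}=-1$ exactly for the low $i$. The window of this $\theta_k$ consists of all $i$ with $W_i<h_K$ and the low $i$ with $W_i=h_K$. An observation falls in these two groups with probabilities $h_K$ and $h_K/2$. Since $nh_K\to\infty$, Chebyshev's inequality gives
$$\widehat F(\theta_k,3/2,0)\longrightarrow\frac{1/2+1/2}{1+1/2}=\frac23\quad\text{in probability}.$$

**Example 5.2** (only (H8)(i) fails). Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[0,1]$. Let $M$ be an independent positive integer with $\mathbb P(M\ge n^{2n})\ge1/\log n$ for all $n\ge3$, and set
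$$X=\zeta_0e_0+\sum_{k=1}^M2^k(\zeta_k-\zeta_0)e_k .$$
Then $\langle X,\theta_k\rangle$ equals $\zeta_k$ if $k\le M$ and $\zeta_0$ otherwise, so it is uniform on $[0,1]$.

Given the $Y_i$, the events "$\zeta_{ik}\le h_K$ exactly for the low $i\le n$" are independent in $k$, and each has probability at least $n^{-n}$. With probability tending to one, one of them occurs for some $k\le n^{2n}$. The window of this $\theta_k$ contains every low $i$ with $M_i\ge n^{2n}$, and with probability tending to one there are at least $n/(3\log n)$ of these. Its members that are not low satisfy $\zeta_{i0}\le h_K$, so they number $O_{\mathbb P}(\sqrt n)$. Finally,
$$\sum_{i\text{ low}}(1-H_i)=O_{\mathbb P}(nh_H)=o_{\mathbb P}(n/\log n).$$
Hence $\widehat F(\theta_k,3/2,0)\to1$ in probability.

In both examples $\widehat F$ fails to be consistent uniformly in $\theta$.

## 6. Proofs of technical lemmas

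We use two standard inequalities for independent, identically distributed real variables $Z_1,\dots,Z_n$ and any $t>0$.

*Bernstein's inequality* [2, Theorem 2.10]. If $|Z_1|\le B$, then
$$\mathbb P\bigg(\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|>\sqrt{\frac{2t\,\mathbb EZ_1^2}{n}}+\frac{Bt}{n}\bigg)\le2e^{-t}.$$

*The Dvoretzky–Kiefer–Wolfowitz inequality* [12]. The uniform distance between the empirical and true distribution functions exceeds $t$ with probability at most $2e^{-2nt^2}$.

**Proof of Lemma 4.3.** Integrating (H2) over $y'\in[y,y+1]$, with $x'=x$, gives $f(\theta,y,x)\le1+C$.

Next apply (1) and condition on $\langle X,\theta\rangle$. By Fubini's theorem for $j=0$, and a change of variable for $j=1$,
$$\mathbb E^*w_j=h_H^{\,j}\,\mathbb E\bigg[K\Big(\frac{d_\theta(x,X)}{h_K}\Big)\int H'(z)\,F^{(j)}(\theta,y-zh_H,X)\,dz\bigg].$$
In the integral we may replace $X$ by $x'=x+\langle X-x,\theta\rangle\theta/\|\theta\|^2$, because $\langle x',\theta\rangle=\langle X,\theta\rangle$. Where the kernel is nonzero, $\|x'-x\|\le h_K/\|\theta\|\le Ch_K$. There, by (H2) and (H4), the integral equals $F^{(j)}(\theta,y,x)+O(h_K^a+h_H^b)$. □

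**Proof of Lemma 4.4.** Call a family of functions of $(X,Y)$ *small* if there are $e^{O(L_n)}$ pairs $(g,\Delta)$ of measurable functions, bounded by a constant and with $\mathbb E\Delta=O(\lambda)$, such that every member $\psi$ satisfies $|\psi-g|\le\Delta$ for one of the pairs.

*A small family satisfies (3).* Apply Bernstein's inequality to every $g$ and every $\Delta$, with $t$ a large multiple of $L_n$. By boundedness, their second moments are at most a constant times their first absolute moments. So all of them satisfy (3), outside an event of probability $O(n^{-2})$. By (1), $\mathbb E^*\Delta=O(\lambda)$, and hence $P_n\Delta=O(\lambda)$. Passing from $g$ to $\psi$ thus changes each of $P_ng$, $\mathbb E^*g$ and $\mathbb E^*|g|$ by $O(\lambda)$, which preserves (3).

Differences and products of two small families are small: take the pairs $(g-g',\Delta+\Delta')$ and $(gg',C(\Delta+\Delta'))$. It is therefore enough to check the factors of $w$ and $w_j$ separately. The factor $\mu/G(Y)$ is a single bounded function.

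*The factor $H^{(j)}((y-Y)/h_H)$.* Round $y$ to a grid of mesh $h_H/n$, which needs $O(n^2)$ points. Since $H^{(j)}$ is Lipschitz, we can take $\Delta=C/n$.

*The factor $K(d_\theta(x,X)/h_K)$.* By (H3), the function $z\mapsto K(|z|/h_K)$ is the difference of two nondecreasing functions with values in $[0,C]$, each constant on either side of $[-h_K,h_K]$. Let $V$ be one of them. We show that the functions $V(\langle x-X,\theta\rangle)$ form a small family.

Put $\delta=0$ if $r_n=0$, and otherwise let $\delta$ be a large multiple of $\log n/n$. By (H8) and the boundedness of $S_{\mathcal H}$, the event
$$A=\Big\{r_n\sup_{x\in S_{\mathcal H}}\|x-X\|>\delta\Big\}$$
has probability $O(\lambda)$.

Fix a centre $\tau$ of the cover, and let $U=\langle X,\tau\rangle$ and $v(s)=\mathbb EV(s-U)$. Sort the numbers $s=\langle x,\tau\rangle$, $x\in S_{\mathcal H}$, into $O(n)$ classes according to the value of $\lfloor nv(s)\rfloor$. For a class $I$, put
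$$g=\inf_{s\in I}V(s-\delta-U),\qquad \bar g=\sup_{s\in I}V(s+\delta-U).$$
If $\|\theta-\tau\|\le r_n$ and $\langle x,\tau\rangle\in I$, then $g\le V(\langle x-X,\theta\rangle)\le\bar g$ outside $A$. We therefore take $\Delta=\bar g-g+C\mathbf 1_A$, which gives $O(nd_n^\Theta)$ pairs in all.

It remains to bound $\mathbb E(\bar g-g)$. By monotone convergence,
$$\mathbb E(\bar g-g)=\sup_{s\in I}v(s+\delta)-\inf_{s\in I}v(s-\delta)\le\frac1n+2\sup_{s\in I}\big(v(s+\delta)-v(s-\delta)\big).$$
If $\delta=0$, we are done. Otherwise, $V(z+\delta)-V(z-\delta)$ vanishes for $|z|>\rho$, and $s-U$ has a bounded density on $[-\rho,\rho]$ by (H8)(ii). Hence
$$v(s+\delta)-v(s-\delta)\le C\int\big(V(z+\delta)-V(z-\delta)\big)dz=2C\delta\,\big(V(\infty)-V(-\infty)\big)=O(\lambda).\qquad\square$$

**Proof of Lemma 4.5.** For $y\ge b_G$ we have $G_n(y)=G(y)=1$, so let $a_F\le y<b_G$.

Let $G^*$ be the distribution function of $T_1$ and $G_n^*$ its empirical version. By independence,
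$$dG^*(t)=\mu^{-1}\mathbb P(Y\ge t)\,dG(t),\qquad R(t):=\mathbb P(T_1\le t\le Y_1)=\mu^{-1}G(t)\,\mathbb P(Y\ge t).$$
Since $a_G<a_F$ and $b_G<b_F$, we have $R\ge c$ on $[a_F,b_G]$. On this interval $q(t):=G(t)/R(t)=\mu/\mathbb P(Y\ge t)$ is bounded and nondecreasing. The jump of $G_n$ at $t$ is $G_n(t)m_n(t)/R_n(t)$. Consequently
$$1-G(y)=\int_{(y,b_G]}q\,dG^*,\qquad 1-G_n(y)=\int_{(y,b_G]}\frac{G_n}{R_n}\,dG_n^*. \tag{5}$$

Put $\eta=\sqrt{\log n/n}$, and note that $\mathbf 1_{\{T_i\le t\le Y_i\}}=\mathbf 1_{\{T_i\le t\}}-\mathbf 1_{\{Y_i<t\}}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $T_i$ and to the $Y_i$. Outside an event of probability at most $4n^{-2}$, we get $|G_n^*-G^*|\le\eta$ and $|R_n-R|\le2\eta$ everywhere. It follows that
$$\Big|\frac{G_n}{R_n}-q\Big|\le C\big(|G_n-G|+\eta\big)\ \text{ on }[a_F,b_G],\qquad \Big|\int_{(y,b_G]}q\,d(G_n^*-G^*)\Big|\le2\eta\,q(b_G).$$
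The second bound holds because $q=\int_0^{q(b_G)}\mathbf 1_{\{q>s\}}\,ds$ and each set $\{q>s\}$ is an interval. Subtracting the two identities in (5) now gives, with a fixed $C$,
$$|G_n(y)-G(y)|\le C\eta+C\sum_{t>y}|G_n(t)-G(t)|\,m_n(t),\qquad y\ge a_F .$$
The right side equals $C\eta$ at $y=b_G$. As $y$ decreases past an observed value $t$, the inequality at $t$ shows that the right side grows by a factor of at most $1+Cm_n(t)$. Since $\sum_tm_n(t)=1$, it never exceeds $Ce^C\eta$. Dividing by $G(y)\ge G(a_F)>0$ finishes the proof. □

## Conclusion

The pointwise and uniform rates of [14] follow from a bias computation, one relative deviation bound and a Gronwall estimate for the Lynden-Bell estimator. Under (H1)–(H6), uniformity over a bounded set of covariate values costs no more than the factor $\log n$ already present at a single point. Uniformity over infinitely many indices adds their entropy to this factor and holds under (H7) and (H8). It can fail if either part of (H8) is removed.
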